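\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\w}{{\bf w}}
\renewcommand{\u}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\s}{{\bf s}}
\newcommand{\g}{{\bf g}}
\newcommand{\x}{{\bf x}}
\newcommand{\X}{{\bf X}}
\newcommand{\A}{{\bf A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Convergence Proof for Accelerated Shotgun}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated Shotgun is a parallel coordinate descent method for which Luo,
Haffner and Paiement \cite{LHP14} proved an $O(1/t^2)$ convergence rate.
We give a short, self-contained proof of their theorem, with the same
constant and the same range of parameters. The proof uses one energy function,
which does not depend on time. The coordinate step does not increase this
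energy in expectation. The momentum step only rescales its two arguments,
and so shrinks it by convexity. The rate is the product of the shrinking factors.
\end{abstract}

\section{Introduction}
Training a linear predictor on examples $(\x_i,y_i)_{i=1,\ldots,n}$ with
$\x_i\in\R^d$ leads to the problem
$$\min_{\w\in\R^d}F(\w),\qquad F(\w)=\sum_{i=1}^n\ell(\x_i^T\w,y_i),$$
where the loss $\ell$ is smooth and convex in the prediction.
When $d$ is large, it is attractive to update only a few coordinates at a time.

One way to speed up such a method is to update several random coordinates in
parallel, as Shotgun does \cite{BKBG11} (see also \cite{RT16}).
Another is to add Nesterov's momentum \cite{N83}, which was carried over to
single coordinate updates in \cite{N12,LS13}.
The two are combined in APPROX \cite{FR15} and in Accelerated Shotgun
\cite{LHP14}. The main theorem of \cite{LHP14} gives an explicit $O(1/t^2)$
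bound for any number of parallel updates and any step size below twice the one
that optimizes the bound. Its proof adapts the analysis of FISTA \cite{BT09}
and starts from a lemma of \cite{BKBG11}.

Several related analyses have appeared since. Qu and Richt\'arik
\cite[Section 3]{QR16a} give a simplified proof for smooth objectives and
arbitrary samplings, Allen-Zhu et al.\ \cite{AQRY16} treat single coordinate
updates by linear coupling \cite{AO17}, and Omiya et al.\ \cite{OPT26} allow
general random subspaces. The methods of \cite{QR16a,OPT26} include
Accelerated Shotgun, but only at its optimal step size. Gupta et al.\
\cite{GSW24} study a closely related scheme with two step sizes, under a
different noise model and momentum schedule.

In this work we prove the whole theorem of \cite{LHP14} from Taylor's
inequality and convexity. We first show that a plain Shotgun step does not
increase the expectation of an energy of the form $F(\w)+C\|\bv\|^2$.
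This statement involves neither time nor momentum coefficients.
We then observe that, with the origin at the minimizer, the entire momentum
update is the map $(\w,\bv)\mapsto(r^2\w,r\bv)$ for some $r<1$.
Such a map shrinks the energy by the factor $r^2$, and the theorem follows.
The inequalities we use are classical. The simplification lies in this
separation, and we give detailed credits and comparisons after the proof.

\section{Coordinate Descent: One Step of Shotgun}
We keep the setting of \cite[Section 3]{LHP14}, which has no regularizer.
Let $\X$ be the matrix with rows $\x_i^T$. Its columns have unit Euclidean
norm, and $\rho$ denotes the largest eigenvalue of $\X^T\X$.
The loss satisfies $0\le\ell''\le\beta$. Hence $F$ is convex, and Taylor's
theorem applied to each example gives
\begin{equation}\label{eq:taylor}
F(\u-\s)\le F(\u)-\nabla F(\u)^T\s+\frac{\beta}{2}\|\X\s\|^2
\qquad\text{for all }\u,\s\in\R^d .
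\end{equation}
Nothing else about $F$ will be used.

Fix the number of parallel updates $P\in\{1,\ldots,d\}$ and a step size
coefficient $\eta>0$ such that
$$\alpha=1-\frac{\eta}{2}(1+\sigma)>0,
\qquad\text{where}\quad\sigma=\frac{(P-1)(\rho-1)}{d-1}.$$
(If $d=1$, read $\frac{P-1}{d-1}$ as $0$.)
For $S\subseteq\{1,\ldots,d\}$, let $\g_S$ be the vector $\g$ with its entries
outside $S$ set to zero. We define two constants and the energy by
$$\tau=\frac{2P\alpha}{d},\qquad
C=\frac{\beta d^2}{4P^2\eta\alpha},\qquad
H(\w,\bv)=F(\w)+C\|\bv\|^2 .$$

\begin{lemma}\label{lem:step}
Let $\u,\bv\in\R^d$, let $S$ be a uniformly random subset of size $P$, and
let $\s=\frac{\eta}{\beta}\nabla F(\u)_S$. Then
$$\E\,H(\u-\s,\;\bv-\tau\s)\le H(\u-\bv,\;\bv).$$
\end{lemma}

\begin{proof}
Write $\g=\nabla F(\u)$. The matrix $\A=\X^T\X-{\bf I}$ has zero diagonal,
and two distinct coordinates both lie in $S$ with probability
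$\frac{P(P-1)}{d(d-1)}$. Therefore
$$\E\,[\g_S^T\A\g_S]=\frac{P(P-1)}{d(d-1)}\,\g^T\A\g
\le\sigma\frac{P}{d}\|\g\|^2=\sigma\,\E\|\g_S\|^2,$$
that is, $\E\|\X\s\|^2\le(1+\sigma)\E\|\s\|^2$.
Since $\g^T\s=\frac{\beta}{\eta}\|\s\|^2$, Eq.~\eqref{eq:taylor} yields
$$\E\,F(\u-\s)\le F(\u)-\frac{\alpha\beta}{\eta}\,\E\|\s\|^2 .$$
Next, $\E[\s]=\frac{P\eta}{d\beta}\g$, so our constants satisfy
$2C\tau\,\E[\s]=\g$ and $C\tau^2=\frac{\alpha\beta}{\eta}$. Thus
$$C\,\E\|\bv-\tau\s\|^2=C\|\bv\|^2-\g^T\bv+\frac{\alpha\beta}{\eta}\,\E\|\s\|^2 .$$
Add the last two displays and use $F(\u)-\g^T\bv\le F(\u-\bv)$, which holds
by convexity.
\end{proof}

\section{Acceleration: Momentum as a Rescaling}
Let $\theta_1=1$ and
$\theta_{k+1}=\frac12\big(1+\sqrt{1+4\theta_k^2}\big)$.
Directly from this definition,
\begin{equation}\label{eq:theta}
\frac{\theta_k^2}{\theta_{k+1}^2}=1-\frac{1}{\theta_{k+1}}
\qquad\text{and}\qquad \theta_{k+1}\ge\theta_k+\frac12 .
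\end{equation}
Algorithm 1 is the method of \cite{LHP14}, with its coefficients
$\gamma_k=\frac{1-\theta_k}{\theta_{k+1}}$ and
$c_k=\frac{\theta_k}{\theta_{k+1}}(1-\tau)$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} Accelerated Shotgun \cite{LHP14}\\[3pt]
Start from $\u_1=\w_1$. For $k=1,2,\ldots$, draw a uniformly random subset
$S_k$ of size $P$, independently of the past, and set
\begin{align*}
\w_{k+1}&=\u_k-\s_k,\quad\text{where }\s_k=\tfrac{\eta}{\beta}\nabla F(\u_k)_{S_k},
&&\text{(coordinate step)}\\
\u_{k+1}&=(1-\gamma_k)\w_{k+1}+\gamma_k\w_k+c_k\s_k .
&&\text{(momentum step)}
\end{align*}
\end{minipage}}
\end{center}

\begin{theorem}[{\cite[Theorem 2]{LHP14}}]\label{thm:main}
Let $\w^*$ be a minimizer of $F$, and let $P$ and $\eta>0$ satisfy
$\frac{\eta}{2}(1+\sigma)<1$. Then for every $t>1$, Algorithm 1 guarantees
$$\E[F(\w_t)]-F(\w^*)\le
\frac{\beta d^2\|\w_1-\w^*\|^2}{t^2P^2\eta\left(1-\frac{\eta}{2}(1+\sigma)\right)}
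=\frac{4C\|\w_1-\w^*\|^2}{t^2}.$$
\end{theorem}

\begin{proof}
Convexity, Eq.~\eqref{eq:taylor} and the algorithm are unaffected by moving
the origin or adding a constant to $F$. So assume $\w^*={\bf 0}$ and
$F({\bf 0})=0$. Put
$$\bv_k=\u_k-\Big(1-\frac{1}{\theta_k}\Big)\w_k,\qquad
e_k=\E\,H(\u_k-\bv_k,\;\bv_k),\qquad r_k=\frac{\theta_k}{\theta_{k+1}}<1 .$$
Substituting the momentum step, and then $\w_{k+1}+\s_k=\u_k$, gives
$$\theta_{k+1}\bv_{k+1}
=\theta_k\w_{k+1}-(\theta_k-1)\w_k+\theta_k(1-\tau)\s_k
=\theta_k(\bv_k-\tau\s_k).$$
Also $\u_{k+1}-\bv_{k+1}=r_k^2\w_{k+1}$ by Eq.~\eqref{eq:theta}. Hence
\begin{equation}\label{eq:chain}
e_{k+1}=\E\,H\big(r_k^2\w_{k+1},\;r_k(\bv_k-\tau\s_k)\big)
\;\le\;r_k^2\,\E\,H(\w_{k+1},\;\bv_k-\tau\s_k)\;\le\;r_k^2\,e_k .
\end{equation}
The first inequality is $F(r_k^2\w)\le r_k^2F(\w)$, which follows from
convexity and $F({\bf 0})=0$. The second is Lemma~\ref{lem:step}, applied
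conditionally on $S_1,\ldots,S_{k-1}$, which determine $\u_k$ and $\bv_k$.
Since $H(\w,\bv)\ge F(\w)$, the second inequality also shows
$\E F(\w_{k+1})\le e_k$. Finally, $e_1=H({\bf 0},\w_1)=C\|\w_1\|^2$, and
$\theta_{t-1}\ge t/2$ by Eq.~\eqref{eq:theta}. We conclude that
\[
\E F(\w_t)\le e_{t-1}\le e_1\prod_{k=1}^{t-2}r_k^2
=\frac{C\|\w_1\|^2}{\theta_{t-1}^2}\le\frac{4C\|\w_1\|^2}{t^2}. \qedhere
\]
\end{proof}

The proof also accounts for the form of the theorem. The constants $\tau$ and
$C$ solve the two equations $2C\tau=\frac{d\beta}{P\eta}$ and
$C\tau^2=\frac{\alpha\beta}{\eta}$, which match the linear and quadratic terms
in Lemma~\ref{lem:step}. The condition on $\eta$ says that $C$ is positive.
The coefficients $\gamma_k$ and $c_k$ are those that turn the momentum step
into a rescaling. Note also that we never used the minimality of $\w^*$, so
the bound holds with any fixed point of $\R^d$ in its place.

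\medskip\noindent\textbf{Sources of the Ideas.}
The first display in the proof of Lemma~\ref{lem:step} is the standard second
moment computation for parallel coordinate descent \cite{BKBG11,RT16,QR16b}.
Paying for a squared step with the decrease of $F$ goes back to \cite{N83} and
is the principle of linear coupling \cite{AO17,AQRY16}.
When $P=d$ and $\eta=1/\rho$, we have $\tau=1$, and Lemma~\ref{lem:step}
becomes the smooth case of \cite[Lemma 2.3]{BT09}.
Comparing with one convex combination of $\w_k$ and $\w^*$, here
$\u_k-\bv_k$, is a device from deterministic analyses \cite{T08,CD15}, and
expressing the rate as a product is familiar from estimate sequences \cite{N04}.
A splitting of Nesterov's iteration into a conservative part and a contraction
is used in \cite{MJ19} to study phase space geometry.
The vectors $\u_k-\tau\s_k$ and $\theta_k\bv_k$ already occur in \cite{LHP14},
and $\theta_k^2e_k$ is a variant of the usual potential.
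We therefore claim a simpler argument, and not a new mechanism for acceleration.

\medskip\noindent\textbf{Comparison with Previous Proofs.}
The proof in \cite{LHP14} quotes its sampling estimate, applies a one-step
bound at two different points, forms a weighted sum of the results, changes
variables to complete a square, and telescopes.
The simplest later proof we know for parallel updates is
\cite[Section 3]{QR16a}. It uses three sequences, a fictitious update of all
coordinates, and a separate lemma to pass from that update to the real one.
To obtain Theorem~\ref{thm:main} from it, one must still prove the sampling
estimate, which is assumed there, identify the two algorithms, and extend the
argument to $\eta\ne1/(1+\sigma)$.
Both proofs carry the momentum weights through their computations with inner
products and squares. Here a single square is expanded, before any momentum
weight is introduced, and a single tangent inequality is used.
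What remains of the acceleration argument is one linear identity and
Eq.~\eqref{eq:chain}.

\end{document}
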